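# Convex Common Ground: Consensus Is Learnable in the Plane but Not Beyond

Claude

*Autonomous unpublished manuscript*

## Abstract

Deliberation platforms look for a contiguous region of opinions with broad approval, where each opinion is weighted by how often it comes up. Blair et al. showed that on a line, an $\epsilon$-optimal region can be learned from $\tilde O(1/\epsilon^2)$ sampled issues, and asked about higher dimensions. We answer this question for arbitrary convex regions. These have infinite VC dimension, and we show that Empirical Risk Minimization (ERM) fails under every tie-breaking rule. Nevertheless, the one-dimensional rate survives in the plane. For every issue distribution and any number of voters, $\tilde O(s/\epsilon^2)$ issues suffice, where $s$ counts the common tangents of an average pair of approval regions. For Euclidean voters $s\le3$. A nearly matching lower bound shows that common tangents characterize learnability. From dimension three on, the problem is either trivial or unlearnable, and for some Euclidean electorates no finite sample improves on the guarantee of a random dictator.

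## 1 Introduction

Blair et al. [2026] model the search for common ground as a learning problem. Each voter approves a known interval of an opinion axis, and issues are drawn from an unknown distribution that represents their salience. The learner must find the interval with the greatest expected net agreement. Their analysis rests on uniform convergence, and they list multi-dimensional opinion spaces as an open direction. The plane is of particular interest, since Polis draws its opinion maps in two dimensions [Small et al., 2021].

The counterpart of an interval is a convex set, which contains every compromise between its members. Restricting the output to boxes or balls would preserve uniform convergence, but common ground need not have such a shape. Even the unanimous region of voters who approve disks can approximate any planar convex body. We therefore ask for the best of *all* convex regions.

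Convex sets are a textbook example of a class that is not PAC learnable. We show that what matters here is instead the way voters' boundaries cross, together with the dimension. Our contributions are:

- An algorithm that learns the best convex region in the plane from $O\big((s\log^3(1/\epsilon)+\log(1/\delta))/\epsilon^2\big)$ issues. The bound is distribution-free and independent of the number of voters.
- A proof that ERM has no such guarantee, even when all voters approve disks.
- A characterization of the learnable classes of approval regions in every dimension $d\ge2$, with sample complexity tight up to the factor $\log^3(1/\epsilon)$.
- An impossibility theorem: with $3\le n\le d$ voters who approve balls in $\mathbb R^d$, random dictatorship has the best approximation ratio of any learner.

### 1.1 A Concrete Example

Place transport proposals in a plane whose axes are spending and restrictions on cars. Two equally large camps approve two overlapping disks, and a third camp of the same size accepts everything on the table. The majority-approved set is the union of the two disks, which has two notches. At each notch, a convex region must either include some rejected proposals or give up some approved ones. The right choice depends on salience, so there are two decisions to learn.

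Now add a third axis. The disks become balls, and the two notches become a ring. A convex region can make a separate decision at every angle around this ring, and no finite sample informs all of them.

The main difficulty is to show that the plane remains easy for large electorates, where the number of notches is unbounded.

## 2 Problem Definition

Each voter $c=1,\dots,n$ approves a known *convex body* $I_c\subset\mathbb R^d$, that is, a compact convex set with nonempty interior. The learner receives $m$ issues drawn i.i.d. from an unknown distribution $P$. We write $\hat P$ for their empirical distribution.

**Definition 2.1 (Combined Label Function).** Let $\phi(x)$ be the fraction of voters who approve $x$. The net agreement at $x$ is $l(x)=2\phi(x)-1$.

This is the label function of Blair et al. divided by $n$.

### 2.1 Objective Function: Net Agreement on a Convex Region

**Definition 2.2 (True and Empirical Objectives).** For a region $R$, let
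$$\Phi(R)=\int_R l\,dP,\qquad \hat\Phi(R)=\int_R l\,d\hat P .$$
Let $\Phi^*$ be the supremum of $\Phi$ over convex Borel sets. The *regret* of $R$ is $\Phi^*-\Phi(R)$.

**Definition 2.3 (Sample Complexity).** For a class $\mathcal C$ of convex bodies, $m_{\mathcal C}(\epsilon,\delta)$ is the least $m$ for which some learner outputs a convex set of regret at most $\epsilon$ with probability at least $1-\delta$. This must hold for all $n$, all $I_1,\dots,I_n\in\mathcal C$ and all $P$.

### 2.2 Bridges

**Definition 2.4 (Bridge).** A *bridge* of planar convex bodies $A,B$ is a line that supports both from the same side and meets them in disjoint sets. Let $\beta(A,B)$ be the number of bridges, and set
$$s=1+\frac1{n^2}\sum_{c,c'}\beta(I_c,I_{c'}),\qquad \beta(\mathcal C)=\sup_{A,B\in\mathcal C}\beta(A,B).$$

Disks have $\beta=2$, as do the balls of any fixed norm. Ellipses have $\beta=4$, and $k$-gons have $\beta=2k$.

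## 3 Algorithm for Convex Region Selection

Call compact convex sets $F_1,\dots,F_k$ *independent* if each lies in a hyperplane that has all the others strictly on one side. For any convex sets $C_i\subseteq F_i$, we then have $\operatorname{conv}(\bigcup_jC_j)\cap F_i=C_i$. So for a distribution supported on $\bigcup_iF_i$, the objective can be maximized separately on each $F_i$.

**Proposition 3.1.** *For every $m\ge3$, there are $4m+1$ voters who approve disks and a distribution $P$ such that every rule maximizing $\hat\Phi$ over convex sets has expected regret at least $1/200$.*

*Proof.* Take $m$ equally spaced points $z_i$ on the unit circle. Draw short tangent segments $[z_i,x_i]$ with midpoints $y_i$. These segments are independent. Let $P$ be uniform on the $3m$ points.

Let $m+1$ voters approve the unit disk, and let $2m$ approve a disk containing all the points. For each $i$, let one voter approve a tiny disk around $x_i$. Then
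$$l(x_i)=1/n,\qquad l(y_i)=-1/n,\qquad l(z_i)=(2m+1)/n .$$
With probability $\frac19(1-1/m)^{m-1}\ge1/(9e)$, the sample contains $x_i$ and $y_i$ once each and omits $z_i$. Every empirical maximizer then contains $x_i$ and excludes $y_i$. By convexity it excludes $z_i$, and so loses $2/(3n)$ on this segment. The expected regret is at least $2m/(27en)>1/200$. ∎

ERM gives up a large unseen gain for a tiny observed one. Our algorithm repairs this by enlarging the empirical maximizer, using only the voters' regions.

Write points as $(t,u)$. Let $D_c$ be the projection of $I_c$ to the $t$-axis, and let $g_c\le h_c$ be the lower and upper boundary functions of $I_c$. A *notch* of a pair $(c,c')$ is an interior point of $D_c\cap D_{c'}$ at which no affine function touches $\max(h_c,h_{c'})$ locally from above.

Let $R$ be a convex polygon with projection $[t_0,t_1]$ and upper boundary $h$. Place weighted *marks* on the $t$-axis as follows.

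- Each ordered pair of voters puts weight $1/n^2$ on each of its notches.
- Each voter $c$ puts weight $1/n$ on both ends of $D_c$.
- If $D_c$ meets $[t_0,t_1]$, voter $c$ also puts weight $1/n$ on both ends of the interval $K_c=\{t\in D_c\cap[t_0,t_1]:g_c(t)\le h(t)\}$. If $K_c$ is empty, she instead puts weight $1/n$ on one minimizer of $g_c-h$.

Fix a *resolution* $\mu\in\{1,\frac12,\frac14,\dots\}$. Scanning from left to right, place a *cut point* wherever the cumulative weight first reaches or exceeds a new positive multiple of $\mu$. *Select* the first and last edges of $h$, and every edge whose closed projection contains a cut point. Select edges of the lower boundary in the same way after reflecting the plane. This gives polygons $R^-_\mu\subseteq R\subseteq R^+_\mu$:

- $R^-_\mu$ is the convex hull of the selected edges.
- $R^+_\mu$ is the intersection of their supporting halfplanes with the strip $t_0\le t\le t_1$.

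If $R$ has empty interior, set $R^\pm_\mu=R$.

Finally, let $\epsilon=2^{-J}$ with $J\ge1$, and let $\mathcal D=\{1,\frac12,\dots,\epsilon\}$. For $a\in\mathcal D$, the *repair of $R$ with tolerance $a$* is
$$R[a]=\operatorname{conv}\Big(R\ \cup\ \bigcup_{b\in\mathcal D}\big(R^+_{ab}\cap\{l\ge b\}\big)\Big).$$
The more popular an issue is, the further the repair reaches to include it.

> **Algorithm 1: Repaired ERM**
>
> **Input:** Sample issues, regions $I_1,\dots,I_n$, accuracy $\epsilon=2^{-J}$.
>
> 1. Find a convex set maximizing $\hat\Phi$.
> 2. Let $\hat R$ be the convex hull of its sample points with $l>0$.
> 3. Compute $\hat R^+_\mu$ for $\mu=1,\frac12,\dots,\epsilon^2$.
> 4. **Return** $\hat R[\epsilon]$.

Step 2 discards only sample points with $l\le0$, so $\hat R$ is still an empirical maximizer.

### 3.1 Algorithmic Complexity

Step 1 is the maximum-weight convex polygon problem, which dynamic programming solves in polynomial time [Bautista-Santiago et al., 2011]. The marks and the sets $\{l\ge b\}$ can be computed from $\hat R$ and the arrangement of the voters' boundaries. For polygons or disks, the algorithm therefore runs in time polynomial in its input size and $1/\epsilon$ in the real RAM model.

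## 4 Theoretical Analysis

The first result is deterministic and does not involve $P$.

**Lemma 4.1.** *Let $R$ be a convex polygon with $l>0$ at every vertex. Then $R^-_\mu$ and $R^+_\mu$ are intersections of at most $40s/\mu$ halfplanes, and $R^+_{\mu/2}\subseteq R^+_\mu$. Moreover:*

*(a) $l\ge-4\sqrt\mu$ on $R\setminus R^-_\mu$;*

*(b) $l\ge-6a$ on $R[a]\setminus R$, for every $a\in\mathcal D$.*

*Proof.* (Sketch) Suppose that along a segment, $l$ falls from $b$ to $-L$ and returns to $0$. A fraction of at least $(b+L)/2$ of the voters stop approving, and a fraction of at least $L/2$ start. Near the boundary of $R$, nearly every pair formed from these two groups has a notch there. Between selected edges the notches have weight at most $\mu$, so $(b+L)L=O(\mu)$. The full proof is in Appendix A. ∎

**Theorem 4.2 (Sample Complexity in the Plane).** *There is an absolute constant $C$ such that, for any voters in $\mathbb R^2$ and any $P$, if*
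$$m\ \ge\ \frac{s\log_2^3(1/\epsilon)+\ln(1/\delta)}{\epsilon^2},$$
*then Algorithm 1 has regret at most $C\epsilon$ with probability at least $1-\delta$.*

*Proof.* (Sketch) We compare $P$ with $\hat P$ along the chain of polygons $\hat R^+_\mu$. The finer polygons have too many sides for a direct uniform bound. However, $\hat R$ is empirically at least as good as each of its repairs, and by Lemma 4.1(b) a repair loses very little. It must therefore also gain very little. So the layers between successive polygons contain few popular sample points, and their small variance offsets their complexity. The full proof is in Appendix B. ∎

Call $\mathcal C$ *directed* if any two of its members lie in a third. All the examples in Section 2.2 are directed.

**Theorem 4.3 (Characterization).** *Let $\mathcal C$ be a directed class of convex bodies in $\mathbb R^d$, and let $\epsilon\le1/96$ and $\delta\le1/8$. If the union of any two members is convex, then $m_{\mathcal C}(\epsilon,\delta)=0$. Otherwise:*

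*(a) If $d=2$, then $m_{\mathcal C}(\epsilon,\delta)$ is finite exactly when $\beta=\beta(\mathcal C)$ is finite, and*
$$\Omega\Big(\frac{\beta+\log(1/\delta)}{\epsilon^2}\Big)\le m_{\mathcal C}(\epsilon,\delta)\le O\Big(\frac{\beta\log^3(1/\epsilon)+\log(1/\delta)}{\epsilon^2}\Big).$$

*(b) If $d\ge3$, then $m_{\mathcal C}(\epsilon,\delta)=\infty$.*

*The lower bounds use only three voters.*

*Proof.* (Sketch) Each bridge carries a segment with approved ends and a rejected middle. A constant fraction of these segments are independent, and each hides one biased coin. In dimension three, a single such segment has arbitrarily many independent translates. See Appendix C. ∎

For $d\ge3$ one might settle for an approximation. Maximizing $\Phi$ is equivalent to minimizing the average disagreement
$$\Delta(R)=\frac1n\sum_cP(R\,\triangle\, I_c)=\int\phi\,dP-\Phi(R).$$
Let $\Delta^*$ be its infimum over convex sets. *Random dictatorship* ignores the sample and returns the region of a uniformly random voter.

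**Theorem 4.4 (Optimality of Random Dictatorship).** *Random dictatorship always has $\mathbb E\Delta\le(2-2/n)\Delta^*$. Conversely, if $3\le n\le d$, there are $n$ Euclidean balls in $\mathbb R^d$ with the following property. For every sample size, every learner and every $\eta>0$, some $P$ has $\Delta^*=1/n$ and gives the learner $\mathbb E\Delta\ge(2-2/n-\eta)\Delta^*$.*

The proof is in Appendix D. We close the section by noting that the planar result does not require voters to report their regions.

**Corollary 4.5.** *Suppose the voters approve unknown disks in the plane. A convex region of regret $O(\epsilon)$ can be found with probability at least $0.7$ from $\tilde O(1/\epsilon^2)$ issues, by asking $O(1/\epsilon^2)$ voters for $\tilde O(1/\epsilon)$ votes each.*

*Proof.* Draw $\epsilon^{-2}$ voters with replacement. Their approval fraction has standard deviation at most $\epsilon/2$ at every point. By Markov's inequality, it is within $5\epsilon$ of $\phi$ in $L_1(P)$ with probability $0.9$.

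Have them vote on $O(\epsilon^{-1}\log(1/\epsilon))$ sampled issues, and replace each by a disk consistent with her votes. With probability $0.9$, every such disk errs on mass at most $\epsilon$ [Haussler and Welzl, 1987]. The fitted label function is then within $12\epsilon$ of $l$ in $L_1(P)$, so every value $\Phi(R)$ changes by at most $12\epsilon$. Apply Theorem 4.2 to the fitted disks, with a fresh sample and $\delta=0.1$. ∎

## 5 Related Work

The model and objective are due to Blair et al. [2026]. Theorem 4.2 recovers their one-dimensional rate up to logarithms, for a hypothesis class to which pseudo-dimension bounds do not apply.

Eden, Glinskih and Raskhodnikova [2025] learn planar convex sets properly and agnostically from $O(\epsilon^{-2}\log(1/\delta))$ samples, when the distribution has bounded density on the unit square. They allow arbitrary labels and restrict the distribution. We allow arbitrary distributions, including those concentrated on curves or on a few statements, and use the structure of the labels instead. Har-Peled, Jones and Rahul [2021] learn a convex body with queries, at a cost that depends on how many input points are in convex position.

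Ben-David and Ben-David [2011] introduced proper learning with a known labeling function. Boix-Adserà [2024] studies a closely related problem as agnostic distillation, and bounds its sample complexity by the VC dimension of the undominated hypotheses. That dimension grows with $n$ in the example of Proposition 3.1, whereas our bound does not.

Shalev-Shwartz et al. [2010] showed that general learning problems can be learnable although ERM fails. Planar consensus is a two-dimensional instance of this phenomenon. Random dictatorship as an approximation to the best classifier was studied by Meir, Procaccia and Rosenschein [2012], where incentives motivate it. In Theorem 4.4 the obstacle is purely statistical.

Our proofs use several standard tools: polygonal approximation of convex sets at many scales [Dudley, 1974], relative deviation bounds [Boucheron et al., 2005], and Assouad's method [Tsybakov, 2009].

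## 6 Conclusion and Future Work

Convex consensus regions can be learned in the plane exactly when pairs of approval regions have boundedly many bridges. In higher dimensions they cannot be learned except in trivial cases. Two is thus the largest dimension in which a platform can promise near-optimal convex common ground without assumptions on salience. Several questions remain.

**Logarithmic Factors:** We do not know whether the factor $\log^3(1/\epsilon)$ can be removed.

**Individual Electorates:** Our lower bound concerns the hardest electorate in a class. Matching bounds for each fixed electorate would be sharper.

**Many Voters in Fixed Dimension:** The best learnable approximation ratio for $n>d\ge3$ is open.

**Empirical Validation:** We have not run experiments. It would be useful to measure how much the repair step changes ERM on real opinion maps.

## References

- C. Bautista-Santiago, J. M. Díaz-Báñez, D. Lara, P. Pérez-Lantero, J. Urrutia and I. Ventura. Computing optimal islands. *Operations Research Letters*, 2011.
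- S. Ben-David and S. Ben-David. Learning a classifier when the labeling is known. *ALT*, 2011.
- C. Blair, B. Armstrong, S. Alouf-Heffetz, N. Talmon and D. Grossi. Probably approximately consensus: On the learning theory of finding common ground. arXiv:2604.21811, 2026.
- E. Boix-Adserà. Towards a theory of model distillation. arXiv preprint, 2024.
- S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics*, 2005.
- R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 1974.
- T. Eden, L. Glinskih and S. Raskhodnikova. Fast agnostic learners in the plane. arXiv:2510.18057, 2025.
- S. Har-Peled, M. Jones and S. Rahul. Active learning a convex body in low dimensions. *Algorithmica*, 2021.
- D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete & Computational Geometry*, 1987.
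- R. Meir, A. D. Procaccia and J. S. Rosenschein. Algorithms for strategyproof classification. *Artificial Intelligence*, 2012.
- S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan. Learnability, stability and uniform convergence. *JMLR*, 2010.
- C. Small, M. Bjorkegren, T. Erkkilä, L. Shaw and C. Megill. Polis: Scaling deliberation by mapping high dimensional opinion spaces. *Recerca*, 2021.
- A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

## A Proof of Lemma 4.1

If $R$ has empty interior, then $R^\pm_\mu=R[a]=R$ is an intersection of at most four halfplanes, and the lemma is immediate. Otherwise, by symmetry, it suffices to treat the upper boundary.

**Part 1: Notches.** Let $A,B$ be convex bodies with upper boundaries $h_A,h_B$, extended by $-\infty$ outside their projections. Put $F=\max(h_A,h_B)$. We show that the pair has at most $\beta(A,B)$ notches.

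Let $H\ge F$ be the upper boundary of $\operatorname{conv}(A\cup B)$. There is no notch where $F=H$, since $H$ is concave. The function $H$ is continuous, $F$ is upper semicontinuous, and they agree at the ends of the domain of $H$. Hence $\{F<H\}$ is a disjoint union of open intervals $(p,q)$.

Extreme points of the hull lie in $A\cup B$, so $H$ equals an affine function $L$ on $[p,q]$. The points of its graph above $p$ and $q$ lie in $A\cup B$, but not in the same body. Say the left one is in $A$ and the right one in $B$. The graph of $L$ meets $A$ and $B$ in two segments that leave $(p,q)$ uncovered. It is therefore a bridge, and distinct intervals give distinct bridges.

On $[p,q]$, concavity makes $h_A-L$ nonincreasing and $h_B-L$ nondecreasing. So $F=h_A$ to the left of some point and $F=h_B$ to its right. Thus $(p,q)$ contains at most one notch, which proves the bound.

We also need that $F$ is concave on any closed interval that lies in both projections and contains no notch. Otherwise $F$ minus one of its chords has a negative minimum between the ends of that chord. At the leftmost minimizer, an affine function touching from above forces this difference to be locally constant, a contradiction.

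**Part 2: Gaps and caps.** By Part 1, the marks have total weight at most $4+(s-1)\le4s$. There are at most $4s/\mu$ cut points, so each boundary has at most $8s/\mu+2\le10s/\mu$ selected edges. This gives the bound on the number of halfplanes. Halving $\mu$ retains every cut point, so $R^+_{\mu/2}\subseteq R^+_\mu$.

A *gap* is the closed interval $G=[t',t'']$ between two consecutive selected edges that share no vertex. Its *chord* joins the vertices of $h$ above $t'$ and $t''$. Its *cap* $T$ is the part of $R^+_\mu$ over $G$ that lies on or above the chord. Caps are convex.

The edges over $G$ are unselected, so $G$ contains no cut point. Hence the marks in $G$ weigh less than $\mu$. Outside the interiors of the gaps, the upper boundaries of $R^-_\mu$, $R$ and $R^+_\mu$ coincide.

**Part 3: Voters in a cap.** Call voter $c$ *grounded* if $G\subseteq D_c$ and
$$I_c\cap T=\{(t,u)\in T:u\le h_c(t)\}.$$
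At most $\mu n$ voters have an individual mark in $G$. We claim that every other voter is grounded or misses $T$.

The ends of $D_c$ are not in $G$. So either $G$ misses $D_c$, and we are done, or $G\subseteq D_c$. In the same way, $G$ is contained in $K_c$ or disjoint from it.

If $G\subseteq K_c$, then $g_c\le h$ at $t'$ and $t''$. Since $g_c$ is convex, it lies on or below the chord, and $c$ is grounded.

If $G\cap K_c=\emptyset$, let $\tau\notin G$ be an end of $K_c$, or the marked minimizer if $K_c$ is empty. By symmetry assume $\tau<t'$. The convex function $g_c-h$ is positive at $t'$, and no larger at $\tau$ than at $t'$. Hence the left derivative of $g_c$ at $t'$ is at least the slope of the selected edge ending there. On $G$, the function $g_c$ therefore lies strictly above the line of that edge, while $T$ lies on or below it. So $I_c$ misses $T$.

**Part 4: Valleys are shallow.** Let $x,z\in T$ satisfy $l(x)\ge b$ and $l(z)\ge0$, where $0\le b\le1$. Let $y\in T$ lie on or vertically below the segment $xz$. We claim that
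$$l(y)\ \ge\ -\min\{4\sqrt\mu,\ 6\mu/b\}.\tag{1}$$

Let $\psi(w)$ be $1/n$ times the number of grounded voters who approve $w$. On $T$ we have $\psi\le\phi\le\psi+\mu$, and $\psi$ is nonincreasing in the vertical direction. Let $y'$ be a point of $xz$ on or above $y$, so that $\psi(y')\le\phi(y)$.

Put $r=-l(y)-2\mu$. If $r\le0$, then (1) holds. Otherwise
$$\psi(x)-\psi(y')\ge\frac{b+r}2,\qquad \psi(z)-\psi(y')\ge\frac r2 .$$
So there are at least $n^2(b+r)r/4$ ordered pairs $(c,c')$ of grounded voters in which $c$ approves $x$, $c'$ approves $z$, and neither approves $y'$. For each such pair, $\max(h_c,h_{c'})$ passes on or above $x$ and $z$ but strictly below $y'$. It is not concave on $G$, so by Part 1 the pair has a notch in $G$.

It follows that $(b+r)r\le4\mu$. Thus $r\le\min\{2\sqrt\mu,4\mu/b\}$, which gives (1).

**Part 5: Proof of (a).** A point of $R$ above the upper boundary of $R^-_\mu$ lies in a cap. It is on or below an edge of $R$ whose two ends are in the same cap and have $l>0$. Apply (1) with $b=0$.

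**Part 6: Proof of (b).** Let $Z$ consist of the vertices of $R$ and the sets $R^+_{ab}\cap\{l\ge b\}$ for $b\in\mathcal D$. Then $Z$ is compact, $l>0$ on $Z$, and $R[a]=\operatorname{conv}Z$. Call a point of $Z$ a *contact* if it lies on the upper boundary of $R[a]$.

Let $y\in R[a]$ lie strictly above $h$. Take the nearest contacts weakly to its left and weakly to its right, which may coincide. The upper boundary of $R[a]$ between them is a segment, so they are not both in $R$.

Among those of the two that lie outside $R$, choose $x$ and $b\in\mathcal D$ with $x\in R^+_{ab}\cap\{l\ge b\}$ and $b$ as large as possible. Call the other contact $z$. By the choice of $b$ and the nesting of the outer polygons, $z\in R^+_{ab}$.

Since $x$ is strictly above $h$, it lies in a cap $T$ of resolution $ab$, over the interior of its gap $G$. Suppose $z$ does not lie over $G$. Then the relative interior of $xz$ passes over an end of $G$. There the top of $R^+_{ab}$ is a vertex $v$ of $R$. The segment $xz$ lies in $R^+_{ab}$ and on or above $h$, so it passes through $v$. This makes $v$ a contact strictly between $x$ and $z$, a contradiction.

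Hence $z$ lies over $G$, and both $z$ and $y$ belong to $T$. Now (1) with $\mu=ab$ gives $l(y)\ge-6a$. ∎

## B Proof of Theorem 4.2

Write $R=\hat R$ and $R'=R[\epsilon]$. All implicit constants are absolute.

**Part 1: A relative deviation bound.** We use the following inequality of Vapnik and Chervonenkis [Boucheron et al., 2005, Theorem 5.1]. For a class of sets with growth function $S$, with probability at least $1-2\delta'$, every set $E$ in the class satisfies
$$|P(E)-\hat P(E)|\le\sqrt{\eta\max\{P(E),\hat P(E)\}},\qquad \eta=\frac{4\ln\big(4S(2m)/\delta'\big)}m .$$
It follows that for all $\lambda\in(0,1]$,
$$|P(E)-\hat P(E)|\le\sqrt{\eta\hat P(E)}+\eta\le\lambda\hat P(E)+2\eta/\lambda .$$

For $k\ge2$, let $\mathcal E_k$ consist of the sets $(Q\setminus Q')\cap\{l\ge v\}$ and $(Q\setminus Q')\cap\{l\le-v\}$. Here $v$ is real, and $Q,Q'$ are possibly empty intersections of at most $k$ halfplanes. Such intersections have VC dimension $2k+1$. By Sauer's lemma, $\ln S(2m)=O(k\ln(e+m/k))$.

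Take $\delta'=\delta/(8k^2)$ and a union bound over $k$, so that the total failure probability is below $\delta/2$. The function $\ln(e+m/k)/m$ decreases in $m$, and $m\ge sJ^3/\epsilon^2$. For $k\ge s$ it is therefore $O(\epsilon^2/(sJ^2))$. Also $\ln(1/\delta)/m\le\epsilon^2$.

So, simultaneously for all resolutions $\mu$, all $E\in\mathcal E_{\lceil40s/\mu\rceil}$ and all $\lambda\in(0,1]$,
$$|P(E)-\hat P(E)|\le\lambda\hat P(E)+O\Big(\frac{\epsilon^2}\lambda\Big(1+\frac1{\mu J^2}\Big)\Big).\tag{2}$$
Assume from now on that (2) holds. We treat the negative and positive parts of $l$ separately, using $l_\pm=\int_0^1\mathbf 1\{\pm l\ge v\}\,dv$.

**Part 2: Rejected issues.** Let $6\epsilon<v\le1$, and let $\mu$ be the largest resolution with $4\sqrt\mu<v$. Then $\mu\ge v^2/32$. By Lemma 4.1,
$$R'\cap\{l\le-v\}=R\cap\{l\le-v\}=R^-_\mu\cap\{l\le-v\}.$$
Apply (2) with $\lambda=\epsilon\max\{1,1/(vJ)\}$. The true and empirical masses of this set differ by $O(\lambda)$. Since $\int_\epsilon^1dv/(vJ)\le1$, these errors integrate to $O(\epsilon)$. The levels $v\le6\epsilon$ contribute at most $6\epsilon$. Hence
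$$\int_{R'}l_-\,dP\le\int_Rl_-\,d\hat P+O(\epsilon).\tag{3}$$

**Part 3: Approved issues.** Let $\epsilon\le v\le1$ and $M=\{l\ge v\}$. Let $b$ be the largest element of $\mathcal D$ with $b\le v$, so that $b>v/2$. For the $J$ values $a\in\mathcal D\setminus\{\epsilon\}$, define
$$E_{a,v}=\big(R^+_{ab}\setminus R^+_{ab/2}\big)\cap M .$$
These sets partition $(R^+_b\setminus R^+_{\epsilon b})\cap M$.

Apply (2) to $R^+_b\cap M$ with $\lambda=\epsilon$. The error is $O(\epsilon+\epsilon/(vJ^2))$. Apply it to $E_{a,v}$ with $\mu=ab/2$ and $\lambda=\epsilon/a$. The error is
$$\frac\epsilon a\hat P(E_{a,v})+O\Big(\epsilon a+\frac\epsilon{vJ^2}\Big).$$
The sum of these errors bounds the deviation on $R^+_{\epsilon b}\cap M$. That set contains $R\cap M$ and is contained in $R'$. Therefore
$$P(R'\cap M)\ge\hat P(R\cap M)-O\Big(\epsilon+\frac\epsilon{vJ}\Big)-\sum_a\frac\epsilon a\hat P(E_{a,v}).\tag{4}$$

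To bound the last term, note that $E_{a,v}\subseteq(R[a]\setminus R)\cap M$. The set $R[a]$ is convex and contains the empirical maximizer $R$, so $\int_{R[a]\setminus R}l\,d\hat P\le0$. Together with Lemma 4.1(b), this gives
$$\int_\epsilon^1\hat P(E_{a,v})\,dv\le\int_{R[a]\setminus R}l_+\,d\hat P\le\int_{R[a]\setminus R}l_-\,d\hat P\le\int|l|\,\mathbf 1\{|l|\le6a\}\,d\hat P .$$
At every point, $\sum_a(|l|/a)\mathbf 1\{|l|\le6a\}\le12$, because the sum is geometric. So the last term of (4) integrates to at most $12\epsilon$.

Integrating (4), and allowing $\epsilon$ for the levels $v<\epsilon$, we obtain
$$\int_{R'}l_+\,dP\ge\int_Rl_+\,d\hat P-O(\epsilon).\tag{5}$$

**Conclusion.** By (3) and (5), $\Phi(R')\ge\hat\Phi(R)-O(\epsilon)$. Fix a convex set $R^*$, independent of the sample, with $\Phi(R^*)\ge\Phi^*-\epsilon$. By Hoeffding's inequality, $\hat\Phi(R^*)\ge\Phi(R^*)-2\epsilon$ with probability at least $1-\delta/2$. Since $\hat\Phi(R)\ge\hat\Phi(R^*)$, we get $\Phi(R')\ge\Phi^*-O(\epsilon)$. ∎

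## C Proof of Theorem 4.3

**Part 1: Upper bounds.** Suppose all pairwise unions are convex. Let $y$ lie between points $x,z$ with $l>0$. If $l(y)\le0$, then some voter approves $x$ but not $y$, and some voter approves $z$ but not $y$. The union of their regions is then not convex. So $\{l>0\}$ is convex, and it is optimal for every $P$.

The upper bound in (a) is Theorem 4.2 with $\epsilon$ rescaled, since $s\le1+\beta$ and Part 2 shows that $\beta\ge1$.

**Part 2: Independent segments.** Take $A,B\in\mathcal C$ whose union is not convex, and a third member containing both. These are the three voters. Call a segment $[x,z]$ *contested* if $x\in A$, $z\in B$, and some point $y$ of it lies in neither. By convexity $x\notin B$ and $z\notin A$, so
$$l(x)=l(z)=\tfrac13,\qquad l(y)=-\tfrac13 .$$

Let $d=2$. Each bridge meets $\operatorname{conv}(A\cup B)$ in a contested edge. An edge meets at most two other edges, and pairwise disjoint edges are independent. Thus $j$ bridges give at least $j/3$ independent contested segments.

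There is at least one bridge. Take $y\in\operatorname{conv}(A\cup B)$ outside $A\cup B$. One closed halfplane with $y$ on its boundary misses $A$, and another misses $B$. Their intersection contains a ray from $y$, which leaves the hull at a point outside $A\cup B$. That point is not extreme, so it lies inside an edge, and the line of this edge is a bridge.

Let $d\ge3$. Take a contested segment, and perturb it so that its ends are interior to $A$ and $B$. Translate it by vectors on a small circle, centered at the origin, in a plane orthogonal to the segment. All the translates are contested, and any finite number of them are independent.

**Part 3: Lower bound.** Take $k$ independent contested segments, with points $x_i,y_i,z_i$, and put $\gamma=48\epsilon\le1/2$. For a uniformly random $\theta\in\{\pm1\}^k$, let $P_\theta$ give these three points the masses
$$\frac2{4k},\qquad\frac{1-\gamma\theta_i}{4k},\qquad\frac{1+\gamma\theta_i}{4k}.$$
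In units of $1/(12k)$, the best contribution of segment $i$ is $2+2\gamma\theta_i$ if the region contains $y_i$, and $2$ if it does not. Read the output as guessing $\theta_i=1$ exactly when it contains $y_i$. By independence, the regret is at least $\gamma W/6$, where $W$ is the fraction of wrong guesses.

Two distributions that differ in one coordinate of $\theta$ have Kullback–Leibler divergence
$$\frac\gamma{2k}\ln\frac{1+\gamma}{1-\gamma}\le\frac{2\gamma^2}k .$$
If $m\le k/(4\gamma^2)$, Pinsker's inequality bounds the total variation distance between their samples by $1/2$. Each guess is then wrong with probability at least $1/4$. Hence $W>1/8$ with probability at least $1/7$, in which case the regret exceeds $\epsilon$. Since $\delta<1/7$, we need $m=\Omega(k/\epsilon^2)$.

For $k=1$, the Bretagnolle–Huber inequality shows that the guess is wrong with probability at least $\frac14e^{-2m\gamma^2}$. This gives $m=\Omega(\log(1/\delta)/\epsilon^2)$. Combining both bounds with Part 2 proves (a) and (b). ∎

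## D Proof of Theorem 4.4

Random dictatorship has expected disagreement $\int2\phi(1-\phi)\,dP$. Since $\phi$ is a multiple of $1/n$, the integrand is at most $(2-2/n)\min\{\phi,1-\phi\}$. Every region has disagreement at least $\int\min\{\phi,1-\phi\}\,dP$, which proves the first claim.

For the second claim, take a simplex in $\mathbb R^{n-2}$ with vertices $v_1,\dots,v_{n-1}$ and centroid $v_0$. For each $i\ge1$, choose a ball that contains the facet opposite $v_i$ but neither $v_i$ nor $v_0$. Choose one more ball containing the whole simplex. Each vertex lies in $n-1$ of these $n$ balls, and the centroid lies in one.

Identify $\mathbb R^2\times\mathbb R^{n-2}$ with a subspace of $\mathbb R^d$. Replace each ball, of center $q$ and radius $r$, by the ball in $\mathbb R^d$ of center $(0,q)$ and radius $\sqrt{r^2+1}$. These are the voters. For every unit vector $w\in\mathbb R^2$, the points $(w,v_i)$ have the same approvals as before. The copies of the simplex over any $k$ distinct unit vectors are independent.

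From each of $k$ such copies, delete one of the $n$ points, independently and uniformly at random. Let $P$ be uniform on the remaining $k(n-1)$ points. Where the centroid was deleted, take the whole simplex. Where a vertex was deleted, take the opposite facet. The convex hull of these pieces agrees with the majority on the support of $P$, so $\Delta^*=1/n$.

Now condition on a sample of size $m$ and on the learner's output. At least $k-m$ copies were not sampled, and their deleted points are still uniformly distributed. In each copy, a convex set must miss a vertex or contain the centroid, so it disagrees with the majority on at least one point. In an unsampled copy, that point survives with probability $(n-1)/n$. It then has mass $1/(k(n-1))$ and costs an extra $1-2/n$. Hence
$$\mathbb E\Delta\ \ge\ \frac1n+\Big(1-\frac mk\Big)\frac1n\Big(1-\frac2n\Big)\ \ge\ \Big(2-\frac2n-\frac mk\Big)\Delta^* .$$
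Some fixed choice of deletions attains at least this average. Taking $k>m/\eta$ completes the proof. ∎
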